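\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}

\title{Causal Bandits with Hidden Confounders:\\ A Phase Transition in the Strength of Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal bandit is a model of sequential experimentation whose arms are interventions on a known causal graph. When every common cause is observed, a nearly optimal arm among exponentially many can be found with polynomially many experiments. With hidden confounders, the known guarantees for general mechanisms and intervention sets grow with the number of arms, or exponentially with the size of the largest confounded component.

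We show that this obstacle disappears below a constant strength of confounding, even if the whole graph is one confounded component. Strength is measured by Rosenbaum's odds ratio $\Gamma=1+\lambda$. Suppose that there are $N$ nodes, the in-degree is bounded, and each node shares hidden causes with fewer than $\Delta$ others. For $\lambda\le c/\Delta$, we give an algorithm with simple regret $\tilde O(\sqrt N\,T^{-1/2+\varepsilon})$ for an arbitrary intervention set, where $\varepsilon<1/2$. It needs neither identifiability nor positivity. For small $\lambda$ we have $\varepsilon=O(\log\Delta/\log(1/\lambda))$, and this order is optimal. For $\lambda\ge c'/\sqrt\Delta$, every algorithm can require $\exp(N^{1/3})$ experiments.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner searches a set $\cA$ of arms through $T$ experiments. Without side information, its worst-case simple regret is of order $\sqrt{|\cA|/T}$. The causal bandit of Lattimore et al.~\cite{LLR} supplies side information in the form of a causal graph. The arms are interventions, and each experiment reveals all variables of the graph.

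Yabe et al.~\cite{Yabe} showed that the graph helps for every intervention set. With $N$ nodes and bounded in-degree, their regret is $O(N\sqrt{\log(|\cA|T)/T})$ for large $T$. Their learner need not control the intermediate nodes. It relies on the fact that the conditional distribution of a node given its parents is the same in every experiment that leaves the node free.

A hidden common cause destroys this invariance. In their advertising example, an unrecorded trait of the consumer may affect both trust and purchase. The relation between these two variables then depends on the advertisement shown. A large system has such traits everywhere, and their effects overlap until most nodes lie in one confounded component. Ignoring them leaves a bias at each node that persists as $T$ grows and accumulates across the graph. Accounting for them by existing methods costs a factor exponential in the component size~\cite{ABDK,SMSB}. This leaves open whether the exponential advantage of a causal graph survives any fixed amount of widespread confounding.

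\paragraph{Main contribution}
We show that it survives weak confounding and fails beyond a finite strength. We use Rosenbaum's sensitivity model~\cite{Ros}, in which the hidden variables change the odds of a node by at most a factor $1+\lambda$. Let $d$ be the in-degree, and let each node be confounded with fewer than $\Delta$ others.
\begin{itemize}
\item If $\lambda$ is below a constant multiple of $2^{-d/2}/\Delta$, polynomially many experiments suffice for every intervention set (Theorem~\ref{thm_main}). The bound does not depend on $|\cA|$, the out-degree, the sizes of the confounded components, or the ranges of the hidden variables.
\item For small $\lambda$, the minimax regret is $\sqrt{N/T}\cdot T^{\Theta((d+\log\Delta)/\log(1/\lambda))}$, up to logarithms and factors depending only on $d,\Delta,\lambda$ (Theorems~\ref{thm_main} and~\ref{thm_rate}).
\item If $\lambda$ exceeds a constant multiple of $1/\sqrt\Delta$, then $\exp(N^{1/3})$ experiments can be necessary, already for $d=3$ (Theorem~\ref{thm_hard}).
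\end{itemize}

The main difficulty is that the mechanisms cannot be identified, because the learner is confined to $\cA$. Moreover, the conditional distribution of a node depends on its whole confounded component. We show that this distribution is nevertheless almost linear in a small family of observable features, with coefficients common to all arms. The coefficients remain unidentified, but the uncertainty of each prediction can be computed, and this is enough to direct exploration. For the exponential lower bound, we use the confounders as one-time pads that conceal an error-correcting computation.

\paragraph{Related studies}
The closest work is that of Sawarni et al.~\cite{SMSB}, who build on Acharya et al.~\cite{ABDK}. They obtain regret $\tilde O(\sqrt{N\log|\cA|/T})$ when the confounded components have bounded size and experiments outside $\cA$ are allowed. Other studies of confounded causal bandits discard arms that cannot be optimal~\cite{LB,EGK}, treat single-node interventions~\cite{MNS,JEK}, or assume identifiability or a parametric form~\cite{XC,FC}. Sensitivity models have mainly been used to bound the bias of observational studies~\cite{Ros,KZ}. Here the sensitivity parameter governs the cost of experiments, and the error tends to zero.

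Our features come from the cluster expansion of statistical physics, in the inductive form associated with Dobrushin (see~\cite{SS}). Truncated expansions have been used for approximate counting~\cite{Bar} and for learning Boltzmann machines with hidden units~\cite{BKM}. Short-memory approximations play a similar role in partially observable decision processes~\cite{GMR}. Our statistical analysis uses likelihood martingales~\cite{Zhang}, elliptical potentials~\cite{APS,VKP}, and the subadditivity of the Hellinger distance~\cite{Jay,FHQR}, which also underlies horizon-free bounds in reinforcement learning~\cite{WZLS}. The exponential lower bound uses von Neumann's method of computing with noisy gates~\cite{vN}.

\paragraph{Outline}
Section~\ref{sec_problem} defines the problem. Section~\ref{sec_algo} gives the algorithm and states the upper and lower bounds. Section~\ref{sec_proof} contains the proofs.

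\section{Causal bandit problem with hidden confounders}\label{sec_problem}

Let $G$ be a directed acyclic graph on $[N]=\{1,\dots,N\}$, numbered in topological order. Node $n$ carries a variable $V_n\in\{0,1\}$ and has parent set $\cP_n$. We write $\overline{\cP_n}=\cP_n\cup\{n\}$, assume $|\cP_n|\le d$, and put $C=\sum_n2^{|\cP_n|}\le 2^dN$.

There is also a finite family $U$ of mutually independent hidden variables, with arbitrary ranges and distributions. It is drawn afresh in each experiment. Given $U$ and parent values $\pi$, node $n$ takes the value $b$ with probability $\alpha_n(b\mid\pi,U)$. This probability depends only on a subfamily of $U$, the \emph{hidden parents} of $n$.

The \emph{confounding graph} $B$ is an undirected graph on $[N]$ in which any two nodes with a common hidden parent are adjacent. For $X\subseteq[N]$, let $X^+$ consist of $X$ and its neighbors in $B$. We assume $|\{n\}^+|\le\Delta$ for every $n$. The confounded components are the connected components of $B$.

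The model has \emph{strength at most} $\lambda>0$ if
\begin{equation}\label{eq_ros}
\alpha_n(1\mid\pi,u)\,\alpha_n(0\mid\pi,u')\le(1+\lambda)\,\alpha_n(0\mid\pi,u)\,\alpha_n(1\mid\pi,u')
\end{equation}
for all $n,\pi,u,u'$. The effects of the observed parents are unrestricted. In particular, deterministic nodes are allowed.

An intervention is a vector $A\in\{*,0,1\}^N$ that fixes $V_n=A_n$ whenever $A_n\ne *$. For a vector $v$ that agrees with $A$, the probability of observing $v$ is
\[
P_A(v)=\E_U\prod_{n:A_n=*}\alpha_n(v_n\mid v_{\cP_n},U).
\]
Put $\mu(A)=P_A(V_N=1)$. The learner knows $G$, $B$, $\lambda$, and a set $\cA$ of interventions. It knows neither the $\alpha_n$ nor the distribution of $U$. It adaptively applies $T$ interventions from $\cA$, observes $V$ each time, and returns $\hat A\in\cA$. Its simple regret is
\[
R_T=\max_{A\in\cA}\mu(A)-\E\,\mu(\hat A).
\]
We assume $T\ge2$, and all logarithms are natural.

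\section{Proposed Algorithm}\label{sec_algo}

This section describes the algorithm and states the results. We use the parameters
\[
K=10\cdot2^{d+1}\Delta,\qquad \kappa=10\cdot2^{(d+1)/2}\Delta\lambda,\qquad \rho=\frac{\log K}{\log(K/\kappa^2)}.
\]
The algorithm requires $\kappa<1$, so that $0<\rho<1$. For $y\ge1$, let $k(y)=\lfloor\log y/\log(K/\kappa^2)\rfloor$. Then
\begin{equation}\label{eq_k}
K^{k(y)}\le y^\rho,\qquad \kappa^{2(k(y)+1)}\le y^{\rho-1}.
\end{equation}
We set $k=k(T)$, $L=\log(2CT^2)$, and $\beta=21T^\rho L$.

\subsection{Outline of the proposed algorithm}

Let $\bar\alpha_n(b\mid\pi)=\E_U\alpha_n(b\mid\pi,U)$. For fixed $A$ and $v$, define
\[
\xi_i=\frac{\alpha_i(v_i\mid v_{\cP_i},U)}{\bar\alpha_i(v_i\mid v_{\cP_i})}-1,\qquad Z(S)=\E_U\prod_{i\in S}(1+\xi_i),
\]
where $\xi_i=0$ if $A_i\ne*$ or if the denominator vanishes. Condition \eqref{eq_ros} implies $\alpha_i(b\mid\pi,u)\le(1+\lambda)\alpha_i(b\mid\pi,u')$. Hence $|\xi_i|\le\lambda<1$ and $Z(S)>0$. If $A_n=*$, then
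\begin{equation}\label{eq_cond}
P_A(v_n\mid v_1,\dots,v_{n-1})=\bar\alpha_n(v_n\mid v_{\cP_n})\,\frac{Z([n])}{Z([n-1])}.
\end{equation}
The right-hand side is always a distribution in $v_n$. We use it as the definition when the conditioning event has probability zero.

A \emph{row} is a pair $j=(n,\pi)$ with $\pi\in\{0,1\}^{\cP_n}$, so there are $C$ rows. A \emph{history} of this row is a tuple $x=(A_1,\dots,A_n,v_1,\dots,v_{n-1})$ in which $v$ agrees with $A$, $A_n=*$, and $v_{\cP_n}=\pi$. An experiment that produces such a history \emph{visits} the row. Let $p(x)$ denote \eqref{eq_cond} at $v_n=1$.

Without confounders, $p(x)$ is constant on each row. With them, it is a nonlinear function of the whole history. The first phase of the algorithm constructs features in which $p$ is almost linear, using no experiments. The second phase fits the coefficients and selects arms optimistically.

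\subsection{First Phase: Construction of features}\label{sec_feat}

For $n\in S\subseteq[N]$, we define a countable set $\cT(n,S)$ of \emph{terms} by recursion on $|S|$. Let $\gamma\subseteq S$ contain $n$ and be connected in $B$. Write
\begin{equation}\label{eq_list}
(\gamma^+\cap S)\setminus\{n\}=\{i_1<\dots<i_m\},\qquad S_r=S\setminus\{n,i_1,\dots,i_{r-1}\}.
\end{equation}
A term $\tau\in\cT(n,S)$ consists of such a set $\gamma$ and, for each $r\le m$, a finite and possibly empty sequence of terms from $\cT(i_r,S_r)$. Its \emph{order} and \emph{support} are
\[
|\tau|=|\gamma|+\sum_{\tau'}|\tau'|,\qquad X_\tau=\gamma\cup\bigcup_{\tau'}X_{\tau'},
\]
where $\tau'$ runs over the entries of these sequences. Thus $X_\tau\subseteq S$ and $|X_\tau|\le|\tau|$. The terms depend only on $B$.

Fix a row $j=(n,\pi)$. Its feature vector has a coordinate $0$ of order zero, with $\varphi_0(x)=1$. It also has a coordinate $(\tau,c)$ of order $|\tau|$ for each $\tau\in\cT(n,[n])$ with $|\tau|\le k$ and each
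\[
c\in\prod_{i\in X_\tau\setminus\{n\}}\{0,1\}^{\overline{\cP_i}}.
\]
We put $\varphi_{\tau,c}(x)=1$ if $A_i=*$ and $v_{\overline{\cP_i}}=c_i$ for all $i\in X_\tau\setminus\{n\}$, and $\varphi_{\tau,c}(x)=0$ otherwise. For each $\tau$, at most one of these features is nonzero.

The candidate predictors are $p_w(x)=\langle w,\varphi(x)\rangle$, where $w$ lies in the polytope
\[
\cW_j=\bigl\{w:\ 0\le w_0\le1,\ \ |w_{\tau,c}|\le\lambda^{|\tau|}\min\{w_0,1-w_0\}\text{ for all }\tau,c\bigr\}.
\]
Proposition~\ref{prop_feat} shows that these predictors take values in $[0,1]$. To measure uncertainty, we use the rescaled features
\[
\psi_0=1,\qquad \psi_{\tau,c}=(K\lambda^2)^{|\tau|/2}\varphi_{\tau,c}.
\]

\subsection{Second Phase: Estimation and selection}

Before experiment $t$, let $(x_s,y_s)$ be the histories and values of $V_n$ recorded at the earlier visits to row $j=(n,\pi)$. Let $\hat w_{t,j}$ maximize the likelihood
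\begin{equation}\label{eq_mle}
\prod_s p_w(x_s)^{y_s}(1-p_w(x_s))^{1-y_s}
\end{equation}
over $\cW_j$. For a history $x$ of this row, put
\begin{equation}\label{eq_u}
\hat p_t(x)=p_{\hat w_{t,j}}(x),\qquad
\Lambda_{t,j}=I+\frac1\beta\sum_s\psi(x_s)\psi(x_s)^\top,\qquad
u_t(x)=\psi(x)^\top\Lambda_{t,j}^{-1}\psi(x).
\end{equation}
Let $\hat P_{t,A}$ be the distribution obtained by generating the nodes in order, using $\hat p_t$ at every node that $A$ leaves free. Finally, let
\[
g_t(A,v)=\min\Bigl\{1,\sum_xu_t(x)\Bigr\},
\]
where $x$ runs over the histories that $(A,v)$ produces at its free nodes.

\begin{algorithm}[ht]
\caption{Causal bandit under weak confounding}\label{algo}
\begin{algorithmic}[1]
\STATE Construct the features of every row
\FOR{$t=1,\dots,T$}
\STATE Compute $\hat p_t$ and $u_t$ by \eqref{eq_mle} and \eqref{eq_u}
\STATE Choose $A^t\in\cA$ maximizing $\hat P_{t,A}(V_N=1)+29\sqrt{\E_{\hat P_{t,A}}g_t(A,V)}$
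\STATE Apply $A^t$ and record the outcome $V^t$
\ENDFOR
\STATE \textbf{return} $\hat A=A^t$ for a uniformly random $t\in[T]$
\end{algorithmic}
\end{algorithm}

\subsection{Regret bound}

\begin{thm}\label{thm_main}
Suppose that $\kappa<1$. For every $G$, $B$, and $\cA$, and every model of strength at most $\lambda$, Algorithm~\ref{algo} satisfies
\[
R_T=O\!\left(\sqrt C\;T^{-(1-\rho)^2/2}\log(CT)\right),
\]
with an absolute implied constant.
\end{thm}

Thus $\tilde O\bigl((C/\eta^2)^{1/(1-\rho)^2}\bigr)$ experiments suffice for regret $\eta$. The exponent of $T$ is within $\rho$ of $-1/2$. Some loss in this exponent is unavoidable at every positive strength.

\begin{thm}\label{thm_rate}
Fix $d\ge2$, $\Delta\ge3$, and $\lambda\in(0,1]$. Put
\[
K_0=2^d\Bigl\lfloor\frac{\Delta-1}2\Bigr\rfloor,\qquad\rho_0=\frac{\log K_0}{\log(36K_0/\lambda^2)}.
\]
There is $c>0$, depending only on $d,\Delta,\lambda$, with the following property. Whenever $N\ge c^{-1}\log T$, there are $G$, $B$, and $\cA$ on $N$ nodes such that every algorithm satisfies
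\[
R_T\ge c\,\min\Bigl\{1,\ \sqrt{N/\log T}\;T^{-(1-\rho_0)/2}\Bigr\}
\]
on some model of strength at most $\lambda$.
\end{thm}

If $\lambda\le K^{-2}$, both $\rho$ and $\rho_0$ are within absolute constant factors of $(d+\log\Delta)/\log(1/\lambda)$. At larger strengths, no polynomial bound is possible.

\begin{thm}\label{thm_hard}
Fix $\lambda\in(0,1]$, $d=3$, and $\Delta\ge1700/\lambda^2$. For every sufficiently large $N$, there are $G$, $B$, and $\cA$ on $N$ nodes such that every algorithm with $T\le\exp(N^{1/3})$ has $R_T\ge0.4$ on some model of strength at most $\lambda$. The interventions in $\cA$ act only on nodes without parents.
\end{thm}

\begin{cor}
Fix $d\ge3$ and $\Delta\ge1700$. Let $\lambda_c$ be the supremum of the strengths for which $\mathrm{poly}(N,1/\eta)$ experiments always suffice for regret $\eta$. Then
\[
\frac{2^{-(d+1)/2}}{10\Delta}\le\lambda_c\le\frac{42}{\sqrt\Delta}.
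\]
\end{cor}

\begin{rmk}
The expected cumulative regret of Algorithm~\ref{algo} equals $TR_T$. The proof of Theorem~\ref{thm_main} uses an arm only through the histories it generates. It therefore also covers arms that choose $A_n$ after seeing $V_1,\dots,V_{n-1}$.
\end{rmk}

\begin{rmk}
The algorithm performs no inference over the hidden variables. Each row has at most $T^\rho$ features, and the logarithm of \eqref{eq_mle} is concave. It suffices to maximize that logarithm to additive error $1$ and to estimate the expectations in Line~4 to accuracy $1/T$ by simulation. These changes affect only the constant in Theorem~\ref{thm_main}, and the running time is then polynomial in $C$, $T$, and $|\cA|$.
\end{rmk}

\section{Proofs}\label{sec_proof}

Section~\ref{sec_tech} collects standard tools. Sections~\ref{sec_acc1} and~\ref{sec_acc2} establish the accuracy of the two phases, and Section~\ref{sec_main} deduces Theorem~\ref{thm_main}. Section~\ref{sec_lower} proves the lower bounds.

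\subsection{Technical lemmas}\label{sec_tech}

For distributions $P,Q$ on a finite set, let
\[
H^2(P,Q)=1-\sum_v\sqrt{P(v)Q(v)}=\tfrac12\bigl\|\sqrt P-\sqrt Q\bigr\|_2^2 .
\]
Then $H$ is a metric, $H^2\le\mathrm{TV}\le\sqrt2H$, and $H^2(P,Q)\le\chi^2(P\|Q)$. For Bernoulli distributions with means $p$ and $q$, we write $h(p,q)$ for $H^2$, and we have $\chi^2(p\|q)=(p-q)^2/(q(1-q))$.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$. We also use the following count.

\begin{lem}[{\cite[Lemma 2.1]{BCKL}}]\label{lem_count}
In a graph of maximum degree at most $\Delta$, a given node lies in at most $(e\Delta)^{l-1}$ connected sets of $l$ nodes.
\end{lem}

The next lemma is a truncated form of Hellinger subadditivity~\cite{Jay,FHQR}. We include a proof.

\begin{lem}\label{lem_chain}
Let $P$ and $Q$ be distributions on $\{0,1\}^N$, generated sequentially by conditional distributions $P_n$ and $Q_n$. Let $h_n=H^2(P_n,Q_n)$, a function of $v_1,\dots,v_{n-1}$. Then
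\[
H^2(P,Q)\le19\,\E_P\min\Bigl\{1,\sum_nh_n\Bigr\}.
\]
\end{lem}
\begin{proof}
Let $F(x)=x$ on $[0,1]$ and $F(x)=2-1/x$ on $[1,\infty)$. Then $0\le F(x)\le\min\{x,2\}$ and $0\le xF'(x)\le1$. Also $|x^2F''(x)|\le2$ for $x\ne1$. For all $x,y\ge0$,
\begin{equation}\label{eq_F}
F(xy)\ge F(x)+xF'(x)(y-1)-8(y-1)^2.
\end{equation}
For $y\ge1/2$ this follows from Taylor's theorem in $y$. For $y<1/2$ the right-hand side is at most zero.

Under $P$, let $y_n=\sqrt{Q_n(V_n)/P_n(V_n)}$ and $X_n=y_1\cdots y_n$. Given the past, $y_n-1$ has mean $-h_n$ and second moment at most $2h_n$. By \eqref{eq_F}, the process $F(X_n)+17\sum_{i\le n}h_i$ is a submartingale starting at $1$.

Let $m$ be the largest index with $\sum_{i\le m}h_i\le1$. It is a stopping time because each $h_n$ is determined before $V_n$. Put $g=\min\{1,\sum_nh_n\}$. Optional stopping gives $\E F(X_m)\ge1-17\E g$. Since $g=1$ when $m<N$, we have $X_N\ge F(X_N)\ge F(X_m)-2g$. The claim follows from $\E X_N=1-H^2(P,Q)$.
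\end{proof}

\subsection{Accuracy of the features}\label{sec_acc1}

The first phase has the following guarantee.

\begin{prop}\label{prop_feat}
Suppose that $\kappa<1$, and fix a row $j$.

(i) For $0\le l\le k$, at most $K^l$ coordinates have order at most $l$. For every history $x$, we have $1\le\|\psi(x)\|^2\le3/2$, and the coordinates of order greater than $l$ contribute at most $\kappa^{2(l+1)}$ to $\|\psi(x)\|^2$.

(ii) Every $w\in\cW_j$ satisfies $|p_w(x)-w_0|\le\frac12\min\{w_0,1-w_0\}$ for all $x$.

(iii) There is $w^*\in\cW_j$ such that $\chi^2(p(x)\|p_{w^*}(x))\le T^{\rho-1}$ for all $x$.
\end{prop}

We need two lemmas. The first counts the terms.

\begin{lem}\label{lem_terms}
For all $n\in S\subseteq[N]$, we have $\sum_{\tau\in\cT(n,S)}(10\Delta)^{-|\tau|}\le1/(2\Delta)$.
\end{lem}
\begin{proof}
We use induction on $|S|$. Fix $\gamma$. For each of the $m\le\Delta|\gamma|$ indices in \eqref{eq_list}, the total weight of all finite sequences of terms is at most $(1-1/(2\Delta))^{-1}$. Since $(1-1/(2\Delta))^{-\Delta}\le2$, the terms built on $\gamma$ have total weight at most $(5\Delta)^{-|\gamma|}$. By Lemma~\ref{lem_count}, the sum is at most
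\[
\sum_{l\ge1}(e\Delta)^{l-1}(5\Delta)^{-l}=\frac1{(5-e)\Delta}\le\frac1{2\Delta}.\qedhere
\]
\end{proof}

The second lemma expands the ratio in \eqref{eq_cond}. For fixed $A$ and $v$, define recursively
\[
\zeta_\gamma=\E_U\prod_{i\in\gamma}\xi_i,\qquad f_\tau=\zeta_\gamma\prod_{\tau'}(-f_{\tau'}),
\]
where $\gamma$ and the $\tau'$ are the constituents of $\tau$. By induction, $|f_\tau|\le\lambda^{|\tau|}$. Moreover, $f_\tau=0$ if $A$ intervenes on $X_\tau$. Otherwise $f_\tau$ depends on $(A,v)$ only through $(v_{\overline{\cP_i}})_{i\in X_\tau}$.

\begin{lem}\label{lem_expand}
If $10\Delta\lambda\le1$, then for all $n\in S\subseteq[N]$,
\[
\frac{Z(S)}{Z(S\setminus\{n\})}=1+\sum_{\tau\in\cT(n,S)}f_\tau .
\]
\end{lem}
\begin{proof}
We again use induction on $|S|$. Expanding the product gives $Z(S)=\sum_{W\subseteq S}\E_U\prod_{i\in W}\xi_i$. Group the sets $W\ni n$ by the component $\gamma$ of $n$ in the subgraph of $B$ induced on $W$. For fixed $\gamma$, the set $W\setminus\gamma$ ranges over all subsets of $S\setminus\gamma^+$. The nodes of $\gamma$ share no hidden parent with those of $S\setminus\gamma^+$, so the expectation factorizes. Hence
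\[
Z(S)=Z(S\setminus\{n\})+\sum_\gamma\zeta_\gamma\,Z(S\setminus\gamma^+).
\]
With the notation of \eqref{eq_list}, the induction hypothesis gives
\[
\frac{Z(S\setminus\gamma^+)}{Z(S\setminus\{n\})}
=\prod_{r=1}^m\frac{Z(S_r\setminus\{i_r\})}{Z(S_r)}
=\prod_{r=1}^m\Bigl(1+\sum_{\tau'\in\cT(i_r,S_r)}f_{\tau'}\Bigr)^{-1}.
\]
By Lemma~\ref{lem_terms}, each inner sum satisfies $\sum|f_{\tau'}|\le1/2$. We may therefore expand each inverse as an absolutely convergent geometric series. Its summands are indexed by the finite sequences of terms from $\cT(i_r,S_r)$, which gives the stated formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_feat}]
Let $j=(n,\pi)$. All sums below are over $\tau\in\cT(n,[n])$.

(i) A term $\tau$ has at most $2^{(d+1)|\tau|}=K^{|\tau|}(10\Delta)^{-|\tau|}$ coordinates. For $l\ge1$, Lemma~\ref{lem_terms} bounds the number of coordinates of order at most $l$ by $1+K^l/2\le K^l$. For $l=0$ there is one. Next, $K\lambda^2=\kappa^2/(10\Delta)$, and each term has at most one nonzero feature. The coordinates of order greater than $l$ therefore contribute at most
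\[
\sum_{|\tau|>l}\kappa^{2|\tau|}(10\Delta)^{-|\tau|}\le\kappa^{2(l+1)}/2 .
\]
The case $l=0$ gives $\|\psi(x)\|^2\le3/2$.

(ii) Since $10\Delta\lambda\le\kappa$, Lemma~\ref{lem_terms} gives
\begin{equation}\label{eq_tail}
\sum_{|\tau|>l}\lambda^{|\tau|}\le\kappa^{l+1}/2\qquad(l\ge0).
\end{equation}
Apply this with $l=0$.

(iii) Choose $b$ minimizing $\bar\alpha_n(b\mid\pi)$, and call the minimum $\sigma\le1/2$. Evaluate the $f_\tau$ at $v_n=b$. By \eqref{eq_cond} and Lemma~\ref{lem_expand},
\[
p(x)=\bar\alpha_n(1\mid\pi)+(2b-1)\,\sigma\sum_\tau f_\tau .
\]
Put $w_0^*=\bar\alpha_n(1\mid\pi)$. Let $w^*_{\tau,c}$ be the common value of $(2b-1)\sigma f_\tau$ on the histories with $\varphi_{\tau,c}=1$, or zero if there are none. Then $w^*\in\cW_j$, and \eqref{eq_tail} gives $|p-p_{w^*}|\le\sigma\kappa^{k+1}/2$.

If $\sigma=0$, then $p=p_{w^*}$ and the divergence is zero. Otherwise (ii) gives $p_{w^*}(1-p_{w^*})\ge\sigma/8$. By \eqref{eq_k}, the divergence is at most $2\sigma\kappa^{2(k+1)}\le T^{\rho-1}$.
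\end{proof}

\subsection{Accuracy of the estimates}\label{sec_acc2}

We next show that $u_t$ controls the error at every history, including histories that no experiment has produced.

\begin{prop}\label{prop_est}
With probability at least $1-1/T$, we have $h(\hat p_t(x),p(x))\le22\,u_t(x)$ for all $t\le T$ and all histories $x$ of all rows.
\end{prop}

We first bound the error on the recorded histories.

\begin{lem}\label{lem_mle}
Fix a row $j$, and let $w^*$ be as in Proposition~\ref{prop_feat}. With probability at least $1-1/(CT)$, for all $t\le T$,
\[
\sum_sh(\hat p_t(x_s),p_{w^*}(x_s))\le\beta,
\]
where $s$ runs over the visits to $j$ before experiment $t$.
\end{lem}
\begin{proof}
Put $\nu=T^{-2}$ and $\delta=1/(2CT)$. Cut the range of $w_0$ into intervals of length $\nu/2$, and that of $w_{\tau,c}$ into intervals of length $\nu\lambda^{|\tau|}$. Let $\cN$ contain one point of $\cW_j$ from each cell that meets $\cW_j$. By \eqref{eq_tail}, every $w\in\cW_j$ has a representative $w'\in\cN$ with $|p_w-p_{w'}|\le\nu$ on all histories. There are at most $K^k\le T^\rho$ coordinates, so $\log|\cN|\le T^\rho L$.

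Reveal the outcomes experiment by experiment and node by node. At a visit to $j$, the value $y_s$ is Bernoulli with mean $p(x_s)$ given everything revealed before it. Let $\ell_s$ and $\ell_s(w)$ be the probabilities that $p(x_s)$ and $p_w(x_s)$ assign to $y_s$. Writing $\E_s$ for the conditional expectation, we have
\[
\E_s\sqrt{\frac{\ell_s(w')+\nu}{\ell_s}}\le\exp\bigl(2\sqrt\nu-h(p_{w'}(x_s),p(x_s))\bigr),\qquad
\E_s\frac{\ell_s}{\ell_s(w^*)}\le\exp(T^{\rho-1}).
\]
The second inequality follows from Proposition~\ref{prop_feat}(iii). A row is visited at most $T$ times. By Ville's inequality and a union bound, with probability at least $1-2\delta$ the following hold for all $t$ and all $w'\in\cN$:
\begin{align}
\sum_sh(p_{w'}(x_s),p(x_s))&\le2+\log\frac{|\cN|}\delta+\frac12\sum_s\log\frac{\ell_s}{\ell_s(w')+\nu},\label{eq_m1}\\
\sum_s\log\frac{\ell_s}{\ell_s(w^*)}&\le T^\rho+\log\frac1\delta.\label{eq_m2}
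\end{align}

Let $w'$ represent $\hat w_{t,j}$. Then $\prod_s(\ell_s(w')+\nu)\ge\prod_s\ell_s(\hat w_{t,j})\ge\prod_s\ell_s(w^*)$. Together with \eqref{eq_m2}, this bounds the right-hand side of \eqref{eq_m1} by $5T^\rho L$. Finally,
\[
h(\hat p_t,p_{w^*})\le3h(\hat p_t,p_{w'})+3h(p_{w'},p)+3h(p,p_{w^*}).
\]
Summing over the visits gives at most $3(T\nu+5T^\rho L+T^\rho)\le\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_est}]
With probability at least $1-1/T$, the conclusion of Lemma~\ref{lem_mle} holds for all $C$ rows. Assume this, fix $t$ and $j$, and write $w=\hat w_{t,j}$ and $\Lambda=\Lambda_{t,j}$. We claim that
\begin{equation}\label{eq_point}
h(p_w(x),p_{w^*}(x))\le9\,u_t(x).
\end{equation}

Put $a=w_0+w_0^*$ and $m=\min\{a,2-a\}\le1$. If $m=0$, then $w=w^*$ and the claim holds. Otherwise let $\omega=1/a+1/(2-a)\le2/m$. For $p\ne q$,
\[
h(p,q)=\frac{(p-q)^2}2\left(\frac1{(\sqrt p+\sqrt q)^2}+\frac1{(\sqrt{1-p}+\sqrt{1-q})^2}\right).
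\]
Take $p=p_w(x)$ and $q=p_{w^*}(x)$. By Proposition~\ref{prop_feat}(ii), the two denominators lie in $[a/2,3a]$ and $[(2-a)/2,3(2-a)]$, respectively. Define
\[
z_0=\sqrt\omega\,(w_0-w_0^*),\qquad z_{\tau,c}=\sqrt\omega\,(w_{\tau,c}-w^*_{\tau,c})(K\lambda^2)^{-|\tau|/2}.
\]
Then $\langle z,\psi(x)\rangle=\sqrt\omega\,(p_w(x)-p_{w^*}(x))$. Hence, for every history $x$,
\begin{equation}\label{eq_quad}
\tfrac16\langle z,\psi(x)\rangle^2\le h(p_w(x),p_{w^*}(x))\le\langle z,\psi(x)\rangle^2 .
\end{equation}

The definition of $\cW_j$ gives $|w_0-w_0^*|\le m$ and $|w_{\tau,c}-w^*_{\tau,c}|\le m\lambda^{|\tau|}$. Since $\omega m^2\le2$, Lemma~\ref{lem_terms} yields
\[
\|z\|^2\le2+2\sum_\tau2^{(d+1)|\tau|}K^{-|\tau|}\le3 .
\]
By \eqref{eq_quad} and Lemma~\ref{lem_mle}, $z^\top\Lambda z\le3+6=9$. The Cauchy--Schwarz inequality gives $\langle z,\psi(x)\rangle^2\le9u_t(x)$, which proves \eqref{eq_point}.

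It follows that $h(\hat p_t(x),p(x))\le18u_t(x)+2T^{\rho-1}$. Since $1\le\|\psi\|^2\le3/2$, we also have
\[
u_t(x)\ge\frac1{1+3T/(2\beta)}\ge\frac{T^{\rho-1}}2 .
\]
This completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_main}

\begin{proof}
Write
\[
b_t(A)=\sqrt{\E_{P_A}g_t(A,V)},\qquad\hat b_t(A)=\sqrt{\E_{\hat P_{t,A}}g_t(A,V)},\qquad\hat\mu_t(A)=\hat P_{t,A}(V_N=1).
\]
Assume the event of Proposition~\ref{prop_est}. Apply Lemma~\ref{lem_chain} to $P_A$ and $\hat P_{t,A}$ in both orders. Since $2\cdot19\cdot22\le29^2$,
\[
|\mu(A)-\hat\mu_t(A)|\le\sqrt2\,H(P_A,\hat P_{t,A})\le29\min\{b_t(A),\hat b_t(A)\}.
\]
As $0\le g_t\le1$, the triangle inequality in $\ell_2$ gives
\[
\hat b_t(A)\le b_t(A)+\sqrt2\,H(P_A,\hat P_{t,A})\le30\,b_t(A).
\]
The choice of $A^t$ therefore implies
\[
\max_A\mu(A)\le\hat\mu_t(A^t)+29\,\hat b_t(A^t)\le\mu(A^t)+900\,b_t(A^t).
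\]
Given the past, $b_t(A^t)^2$ is the expectation of $g_t(A^t,V^t)$. By Jensen's inequality,
\begin{equation}\label{eq_reg}
R_T\le\frac1T+900\Bigl(\frac1T\,\E\sum_{t=1}^Tg_t(A^t,V^t)\Bigr)^{1/2}.
\end{equation}

It remains to sum $u_t$ over the visits to one row $j$. Each visit multiplies $\det\Lambda_{t,j}$ by $1+u_t/\beta$, and $u_t/\beta\le1$. Since $y\le2\log(1+y)$ on $[0,1]$, the sum is at most $2\beta\log\det\Lambda_{T+1,j}$.

Let $l=k(T^{1-\rho})\le k$, and split the coordinates into those of order at most $l$ and the rest. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. The first block has size at most $K^l$ and eigenvalues at most $1+T$. For the second block we use $\log\det(I+M)\le\mathrm{tr}\,M$. Proposition~\ref{prop_feat}(i) and \eqref{eq_k} give
\[
\log\det\Lambda_{T+1,j}\le K^lL+\frac T\beta\,\kappa^{2(l+1)}\le2L\,T^{\rho(1-\rho)} .
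\]
Summing over the $C$ rows, we obtain
\[
\sum_{t=1}^Tg_t(A^t,V^t)\le84\,CL^2\,T^{2\rho-\rho^2}.
\]
Substitution in \eqref{eq_reg} proves the theorem.
\end{proof}

\subsection{Proof of Theorems~\ref{thm_rate} and~\ref{thm_hard}}\label{sec_lower}

In this subsection the binary values are written as $\pm1$, and the reward is the event that the target equals $+1$. All hidden variables are independent uniform signs. Put $\theta=\lambda/6$. A node whose conditional mean always lies in $[-\theta,\theta]$ satisfies \eqref{eq_ros}, because $((1+\theta)/(1-\theta))^2\le1+\lambda$ for $\lambda\le1$.

The product or the majority of $m$ signs can be computed by $O(m)$ deterministic nodes of in-degree two. Isolated nodes are added to make the total exactly $N$.

\begin{proof}[Proof of Theorem~\ref{thm_rate}]
Let $r=\lfloor(\Delta-1)/2\rfloor$, and let $l$ be the least integer with $(K_0/\theta^2)^l\ge8T$. Put $\epsilon=\theta^l$ and $M=K_0^l$. Then
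\begin{equation}\label{eq_eps}
M\ge4,\qquad T\epsilon^2\le M/8,\qquad \theta\,(8T)^{-(1-\rho_0)/2}\le\epsilon\le1/6 .
\end{equation}

A \emph{block} has $l$ layers of $r$ nodes each. Consecutive layers are completely joined in $B$. Each layer has $d$ control nodes, which are the parents of all its nodes. The output of the block is the product of its $lr$ layer nodes. An \emph{option} sets all controls, leaves one node of each layer free, and fixes the other layer nodes to $+1$. There are $M$ options.

One option is secret. Consider the node of layer $i$ that the secret option leaves free. When its controls have their secret values, its mean is $\theta U_{i-1}U_i$. Here $U_1,\dots,U_{l-1}$ are hidden and $U_0=U_l=1$. In every other case, a free layer node is a fair coin.

Suppose that an option agrees with the secret exactly on the layers in $S$. The values $v_1,\dots,v_l$ of its free nodes have density
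\[
\E_U\prod_{i\in S}(1+\theta v_iU_{i-1}U_i)
\]
with respect to the uniform distribution. A nonempty product of factors $U_{i-1}U_i$ has mean zero unless it contains all $l$ of them. So the density is $1+\epsilon\prod_iv_i$ for the secret option and $1$ for every other option.

Take $m$ disjoint blocks, and let the target be the majority of their outputs. This uses at most $c_1lm$ nodes, where $c_1$ depends only on $d$ and $\Delta$. Let $m$ be the largest odd integer not exceeding $\min\{N/(c_1l),\epsilon^{-2}\}$. It is positive by the assumption on $N$. An arm chooses one option in each block. Draw the $m$ secrets independently and uniformly.

We apply the usual change of measure~\cite{ACFS} to one block, conditioning on the other secrets. Let $\mathbf P_s$ be the distribution of the run when this block has secret $s$. Let $\mathbf P_0$ be the distribution when all its free layer nodes are fair coins. If $T_s$ counts the uses of option $s$, then
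\[
\mathrm{KL}(\mathbf P_0\|\mathbf P_s)=-\tfrac12\log(1-\epsilon^2)\,\E_0T_s\le\epsilon^2\,\E_0T_s .
\]
By Pinsker's and Jensen's inequalities and \eqref{eq_eps}, the returned arm is correct in this block with probability at most $1/M+\sqrt{T\epsilon^2/(2M)}\le1/2$.

Correcting one block raises $\mu$ by $\epsilon/2$ times the probability that the other $m-1$ outputs are tied. Pair each tied configuration with its negative and apply the inequality of arithmetic and geometric means. This bounds the tie probability from below by
\[
\binom{m-1}{(m-1)/2}2^{-(m-1)}(1-\epsilon^2)^{(m-1)/2}=\Omega(1/\sqrt m),
\]
since $m\epsilon^2\le1$. At least $m/2$ blocks are wrong in expectation, so the regret averaged over the secrets is $\Omega(\epsilon\sqrt m)$. The theorem follows from \eqref{eq_eps}, the choice of $m$, and $l=O(\log T)$.
\end{proof}

In that construction the signal decays along the hidden path. The next construction restores the signal as it travels, without revealing it.

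\begin{proof}[Proof of Theorem~\ref{thm_hard}]
Define a tree-shaped formula recursively. A formula of height $0$ is a leaf. A formula of height $m+1$ is the majority of three products, each of which multiplies two formulas of height $m$. A formula of height $m$ has $6^m$ leaves. We call all its vertices \emph{gates}.

\emph{Construction.} Let $q$ be the least odd integer with $q\ge332/\lambda^2$. Each gate $g$ is represented by $q$ observed \emph{copies} and a deterministic circuit computing their majority $Y_g$. Each gate has a hidden sign $U_g$, except that $U_g=1$ at the root. The target is the variable $Y_g$ of the root. Given their observed and hidden parents, the copies of $g$ are independent with mean $\theta W_g$, where
\[
W_g=U_gF_g
\]
and $F_g$ is defined as follows.
\begin{itemize}
\item A leaf has three control nodes, a secret setting of these controls, and a second hidden sign $U'_g$. We put $F_g=1$ if the controls have the secret setting, and $F_g=U'_g$ otherwise.
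\item For a product or majority gate, $F_g$ is that function of the \emph{decoded values} $Y_{g'}U_{g'}$ of its inputs $g'$.
\end{itemize}
The arms are all settings of the controls.

Every node has at most three observed parents. A copy of $g$ shares hidden parents only with copies of $g$, of its at most three inputs, and of the gate it feeds. Thus its neighborhood in $B$, including itself, has size at most $5q\le1700/\lambda^2$.

Write the copies of $g$ as $W_ge_{g,1},\dots,W_ge_{g,q}$. Here the $e_{g,i}$ are independent signs of mean $\theta$, independent of the hidden variables. Let $\eta_g$ be the majority of $e_{g,1},\dots,e_{g,q}$. Then
\begin{equation}\label{eq_dec}
Y_gU_g=F_g\eta_g,\qquad \Pr(\eta_g=-1)\le e^{-q\theta^2/2}\le0.01,
\end{equation}
by Hoeffding's inequality. By induction, $F_g$ and the decoded value of $g$ depend only on the variables $e$ and $U'$ in the subtree of $g$. In particular, they do not depend on the signs $U$.

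\emph{The best arm.} Suppose that all leaves have their secret settings. We claim that the decoded value of a formula of any height is $-1$ with probability at most $0.02$. For a leaf this follows from \eqref{eq_dec}. If it holds at one height, then a product of two such formulas decodes to $-1$ with probability at most $0.05$. The majority of three independent such products does so with probability at most $3(0.05)^2+0.01\le0.02$. Hence $\max_A\mu(A)\ge0.98$.

\emph{Arms that reveal nothing.} Fix an arm and the secrets. Call a leaf \emph{live} if its controls have the secret setting. Call a product live if both inputs are live, and a majority live if at least one input is live.

Condition on all the variables $e$. If $g$ is not live, then $F_g$ and its decoded value are uniform signs. This follows by induction, since the inputs of a gate are independent. A product with one uniform factor is uniform, and so is the majority of three uniform signs.

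Given $e$ and $U'$, the signs $W_g$ of the non-root gates are independent and uniform, because each contains its own factor $U_g$. Suppose that the root is not live. Its sign $W_g=F_g$ is a function of $(e,U')$ and is uniform given $e$. So all the $W_g$ are independent uniform signs, independent of $e$. The observation is a function of the arm, $W$, and $e$. It therefore has a distribution $Q_A$ that does not depend on the secrets, and $\mu(A)=1/2$.

\emph{Counting.} Draw the secrets independently and uniformly. For a fixed arm, let $r_m$ be the probability that a formula of height $m$ is live. Then $r_0=1/8$ and $r_{m+1}\le3r_m^2$, so $r_m\le(3/8)^{2^m}$.

Run the algorithm on observations drawn from the distributions $Q_A$. Its $T$ arms and its output are then independent of the secrets. With probability at least $1-(T+1)r_m$, none of them makes the root live. The real run can be coupled to coincide with this run on that event. The regret averaged over the secrets is therefore at least $0.48-(T+1)r_m$.

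The graph has $O(q6^m)$ nodes. Choose $m$ as large as $N$ allows. Then $2^m=\Omega((N/q)^{\log2/\log6})$, and $\log2/\log6>1/3$. For $T\le\exp(N^{1/3})$ and large $N$, we get $(T+1)r_m\le0.08$, as required.
\end{proof}

\begin{rmk}
The same proof works with $q=1$ and $\theta=0.98$. Each hidden variable then has at most two children, $\Delta=5$, and the odds ratio is $99^2$. Thus both phases already occur for pairwise confounders arranged in a tree of bounded degree.
\end{rmk}

\section{Conclusion}

We showed that a causal graph keeps its exponential advantage for arbitrary interventions under a fixed amount of confounding at every node, and that this advantage can be lost at a larger finite strength. For weak confounding, we determined the loss in the regret exponent up to a constant factor.

We did not locate the critical strength exactly. For fixed in-degree it lies between the orders $1/\Delta$ and $1/\sqrt\Delta$, and we do not know whether the factor $2^{-d/2}$ is needed. A further question is what remains possible when the confounding graph is unknown.

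\end{document}
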